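\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\def\diag{\mathrm{diag}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\CC{\mathbb C}
\def\spanl{\mathrm{span}}
\def\cX{\mathcal X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the sharp estimate for BPSD-id]
      {A short proof of the sharp single-step estimate\\
       for block preconditioned steepest descent\\
       with implicit deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Rayleigh quotient, gradient iterations, block eigensolvers,
preconditioning, sharp estimates.}

\begin{abstract}
The block preconditioned steepest descent iteration with implicit deflation
(BPSD-id) computes successive eigenvalues of a Hermitian definite matrix pair.
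For exactly deflated eigenvectors and effectively positive definite
preconditioners, Zhou, Bai, Cai and Neymeyr obtained a sharp single-step
estimate for each Ritz value lying strictly between two consecutive eigenvalues.
Their proof rests on Neymeyr's geometric theory of preconditioned steepest
descent and on its block extension. We give a self-contained proof that needs
neither. It consists of a change of coordinates, four comparisons of affine
functions and one completed square, and it treats all block sizes and all
eigenvalue intervals at once. An explicit example shows that the convergence
factor is attained in the limit in every admissible interval except the
highest possible one, where one step already leaves the interval.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Discretized elliptic operators lead to large eigenvalue problems in which only
the lower end of the spectrum is of interest. Preconditioned gradient
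iterations are well suited to such problems, and their sharp convergence
estimates are easy to state. The proofs of these estimates are
considerably harder. This paper gives a short proof for the steepest descent
iteration, including its block and deflated forms.

We consider the eigenvalue problem
\[
 Hu=\la Su
\]
with Hermitian $H,S\in\CC^{n\times n}$ and positive definite $S$. Let
$u_1,\ldots,u_n$ be $S$-orthonormal eigenvectors for the eigenvalues
$\la_1\le\cdots\le\la_n$. As in \cite{CBPS2018,ZBCN2022}, the first $i-1$
eigenvectors are assumed to be known exactly, and we write
\[
 U=[u_1,\ldots,u_{i-1}],\qquad V=[u_i,\ldots,u_n],\qquad
 \Lambda=\diag(\la_i,\ldots,\la_n).
\]
An iterate of the block preconditioned steepest descent iteration with implicit
deflation (BPSD-id) is a matrix $Z\in\CC^{n\times k}$ with
\begin{equation}\label{iterate}
 \spanl\{Z\}\subseteq\spanl\{V\},\qquad Z^*SZ=I,\qquad
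 Z^*HZ=\Theta=\diag(\theta_1,\ldots,\theta_k),
\end{equation}
where $\theta_1\le\cdots\le\theta_k$. One step applies the Rayleigh--Ritz
procedure to
\begin{equation}\label{trial}
 \spanl\{U,Z,KR\}\quad\mbox{with}\quad R=HZ-SZ\Theta .
\end{equation}
The new value $\theta_t'$, $1\le t\le k$, is the $(i{-}1{+}t)$th smallest Ritz
value of $(H,S)$ in this subspace. The case $k=1$ is the vector iteration
PSD-id, and the case $i=1$ is the iteration without deflation.

The Hermitian preconditioner $K$ is called \emph{effectively positive definite}
if $\widetilde K=V^*SKSV$ is positive definite. Fix $\nu<\la_i$, put
$\Lambda_\nu=\Lambda-\nu I$, and let $0<\alpha\le\beta$ be the extreme
eigenvalues of $\widetilde K\Lambda_\nu$. The \emph{quality parameter} of $K$
and the associated scaling are
\begin{equation}\label{quality}
 \eps=\frac{\beta-\alpha}{\beta+\alpha}\in[0,1),\qquad
 \omega=\frac{2}{\beta+\alpha}.
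\end{equation}

The analysis of preconditioned steepest descent goes back to Samokish
\cite{SAM1958}; see \cite{OVT2006} for non-asymptotic versions and
\cite{CBPS2018} for an extension to the PSD-id. A sharp estimate valid in every
eigenvalue interval was found by Neymeyr \cite{NEY2012}. His proof minimizes
the progress over a cone of search directions and a level set of the Rayleigh
quotient. Karush--Kuhn--Tucker conditions confine the worst case to three
dimensions, where it is resolved by a study of ellipses and their tangents.
Neymeyr and Zhou \cite{NEZ2014} built the block estimate on this analysis.
Zhou, Bai, Cai and Neymeyr \cite{ZBCN2022} then carried both results over to the
deflated iterations and obtained the following theorem.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{ZBCN2022}}]\label{main}
Let $1\le t\le k$, $\nu<\la_i$, $j\ge i$ and $\la_j<\la_{j+1}$.
For $\eps\in[0,1)$ define
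\begin{equation}\label{factor}
 q=\frac{\kappa+\eps(2-\kappa)}{(2-\kappa)+\eps\kappa}
 \quad\mbox{with}\quad
 \kappa=\left(\frac{\la_j-\nu}{\la_{j+1}-\nu}\right)
        \left(\frac{\la_n-\la_{j+1}}{\la_n-\la_j}\right).
\end{equation}
\begin{itemize}
\item[(i)] Let $Z$ satisfy \eqref{iterate}, and let $K$ be effectively positive
definite with quality parameter $\eps$. If $\theta_t\in(\la_j,\la_{j+1})$, then
$\theta'_t\le\theta_t$ and
\begin{equation}\label{bound}
 \frac{\theta'_t-\la_j}{\la_{j+1}-\theta'_t}
 \le q^2\,\frac{\theta_t-\la_j}{\la_{j+1}-\theta_t}.
\end{equation}
\item[(ii)] If $i-1+t\le j\le n-k+t-2$, then there are a positive definite $K$
with quality parameter $\eps$ and a family of iterates $Z$, with $t$th column in
$\spanl\{u_j,u_{j+1},u_n\}$, for which $\theta_t\to\la_j$ from above and the
ratio of the two fractions in \eqref{bound} tends to $q^2$.
\end{itemize}
\end{theorem}

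The index range in (ii) is not spelled out in \cite{ZBCN2022}. It omits just
one of the indices that can occur in (i), and Remark~\ref{rm:range} shows that
this omission is necessary whenever $q>0$.

Our contribution is a proof of Theorem~\ref{main} that does not search for the
worst case. We write down a linear map from the current subspace into the
trial subspace and bound the Rayleigh quotient on its image by completing a
square. The only tools are the spectral theorem and the Courant--Fischer
principles. The estimates of \cite{NEY2012,NEZ2014} correspond to $i=1$ and
$\nu=0$, so they are proved here as well.

Several ingredients come from earlier work. The restriction to $\spanl\{V\}$
is that of \cite{ZBCN2022}. Reciprocal eigenvalues and the enclosure of the new
vector in a ball belong to the geometric theory \cite{KNN2003,KNN2009,NEY2012}.
Comparing steepest descent with an optimally shifted power step is the classical
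argument for $\eps=0$; see \cite[Sections 1.2 and 1.3]{KNY1986}. Adding a
multiple of a quadratic constraint to a quadratic form is the idea of the
S-procedure \cite{POT2007}. The closest earlier simplification known to us is
that of Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou \cite{AKNOZ2017}.
It concerns the weaker factor of the vector iteration with fixed step size.
There a completed square shows that the Rayleigh quotient improves, while the
rate still comes from Karush--Kuhn--Tucker conditions and a reduction to two
dimensions. The new point in Lemma~\ref{key} is that a square completed in a
suitably shifted norm yields the sharp rate itself.

The paper is organized as follows. Section~\ref{sec:restr} rewrites a BPSD-id
step in Euclidean coordinates. Section~\ref{sec:single} proves the estimate and
its sharpness. The further estimates in \cite{ZBCN2022} on larger shifts and on
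cluster robustness (see also \cite{ZHN2023}) are not treated here.

\section{Restricted formulation of the BPSD-id}\label{sec:restr}

From now on $\|\cdot\|$ is the Euclidean or spectral norm, and $B-\mu$
stands for $B-\mu I$. With the decreasing function
\[
 \varphi(\la)=\frac1{\la-\nu}-\frac1{\la_n-\nu},\qquad \la>\nu,
\]
we define
\[
 W=V\Lambda_\nu^{-1/2},\qquad B=\varphi(\Lambda),\qquad
 T=\omega\Lambda_\nu^{1/2}\widetilde K\Lambda_\nu^{1/2}.
\]
The matrix $B$ is positive semidefinite. The matrix $T$ is Hermitian and similar
to $\omega\widetilde K\Lambda_\nu$, so \eqref{quality} gives $\|I-T\|=\eps$.

\begin{lemma}\label{restr}
Write $Z=WX$, let $\Pi$ be the orthogonal projector onto $\cX=\spanl\{X\}$,
and put
\begin{equation}\label{next}
 \cX'=\cX+T(I-\Pi)B\cX .
\end{equation}
Then $\varphi(\theta_t)$ and $\varphi(\theta'_t)$ are the $t$th largest Ritz
values of $B$ in $\cX$ and $\cX'$, respectively.
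\end{lemma}

\begin{proof}
We have $W^*(H-\nu S)W=I$ and $W^*SW=\Lambda_\nu^{-1}$. Hence $\varphi$ maps the
Ritz values of $(H,S)$ in any subspace $W\mathcal Y$ to those of $B$ in
$\mathcal Y$ and reverses their order. This settles the claim for $\cX$.

With $\Theta_\nu=\Theta-\nu I$, the relations \eqref{iterate} read
$X^*X=\Theta_\nu$ and $X^*\Lambda_\nu^{-1}X=I$. Thus
$\Pi=X\Theta_\nu^{-1}X^*$ and $X=\Pi\Lambda_\nu^{-1}X\Theta_\nu$, so that
\[
 R=SV\Lambda_\nu^{1/2}\big(X-\Lambda_\nu^{-1}X\Theta_\nu\big)
  =-SV\Lambda_\nu^{1/2}(I-\Pi)BX\Theta_\nu .
\]
The component of $KR$ in $\spanl\{V\}$ is therefore
\[
 VV^*SKR=-\omega^{-1}\,WT(I-\Pi)BX\Theta_\nu ,
\]
and the subspace \eqref{trial} equals $\spanl\{U\}\oplus W\cX'$. The two
summands are orthogonal with respect to both $S$ and $H$. The first contributes
the Ritz values $\la_1,\ldots,\la_{i-1}$, and the second contributes Ritz values
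that are at least $\la_i$. So $\theta_t'$ is the $t$th smallest Ritz value in
$W\cX'$.
\end{proof}

For $a=\varphi(\la_j)$ and $b=\varphi(\la_{j+1})$, the spectrum of $B$ lies in
$[0,b]\cup[a,\infty)$. Moreover, for $\nu<\theta<\la_{j+1}$,
\begin{equation}\label{dict}
 \frac ba=\kappa,\qquad
 \frac{a-\varphi(\theta)}{\varphi(\theta)-b}
 =\frac{\la_{j+1}-\nu}{\la_j-\nu}\cdot\frac{\theta-\la_j}{\la_{j+1}-\theta},
\end{equation}
and the factor \eqref{factor} takes the form
\begin{equation}\label{cq}
 q=\frac{\eps a+c}{a-c}\quad\mbox{with}\quad c=\frac{(1-\eps)b}{2}.
\end{equation}
Note that $\eps\le q<1$, since $0\le 2c<(1-\eps)a$.

\section{Sharp single-step estimates}\label{sec:single}

\subsection{An inequality for perturbed power steps}

The following lemma is the core of the proof. The vectors $x$ and $y$ in it
need not come from any iteration.

\begin{lemma}\label{key}
Let $B$ be a Hermitian matrix with spectrum in $[0,b]\cup[a,\infty)$, where
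$0<b<a$. Let $0<\eps<1$, and define $c$ and $q$ by \eqref{cq}. Given
$\mu\in(b,a)$, define $\mu_+\in(\mu,a)$ by
\begin{equation}\label{target}
 \frac{a-\mu_+}{\mu_+-b}=q^2\,\frac{a-\mu}{\mu-b}.
\end{equation}
If $x\ne0$ and $y$ satisfy
\begin{equation}\label{hyp}
 x^*(B-\mu)x\ge0\quad\mbox{and}\quad
 \|y-(B-c)x\|\le\eps\,\|(B-\mu)x\|,
\end{equation}
then $y^*(B-\mu_+)y>0$.
\end{lemma}

\begin{proof}
Put $w=(\mu_+-b)/(\mu-b)>1$. By \eqref{target}, $wq^2=(a-\mu_+)/(a-\mu)<1$.
We have
\begin{align*}
 |\xi-c|&\le\eps\xi+c, & 0<\mu_+-\xi&\le w(\mu-\xi)
   &&\mbox{for } 0\le\xi\le b,\\
 0<\eps\xi+c&\le q(\xi-c), & 0<wq^2(\xi-\mu)&\le\xi-\mu_+
   &&\mbox{for } \xi\ge a.
\end{align*}
Indeed, the first row holds with equality at $\xi=b$ and the second at $\xi=a$.
Comparing slopes gives the rest, apart from the obvious $c-\xi\le\eps\xi+c$.
In each row, multiply the second inequality by the square of the first. This
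shows that every eigenvalue $\xi$ of $B$ satisfies
\begin{equation}\label{scalar}
 (\xi-\mu_+)(\xi-c)^2\ \ge\ w\,(\xi-\mu)(\eps\xi+c)^2 .
\end{equation}

Now let $D=B+c/\eps$, which is positive definite, and let $v=(B-c)x$ and
$r=(B-\mu)x$. Divide \eqref{scalar} by $\xi+c/\eps$ and apply the spectral
theorem. Together with the first condition in \eqref{hyp}, this gives
\begin{equation}\label{spectral}
\begin{split}
 v^*(B-\mu_+)D^{-1}v&\ \ge\ w\eps^2\,x^*(B-\mu)Dx\\
 &\ =\ w\eps^2\big(\|r\|^2+(\mu+c/\eps)\,x^*(B-\mu)x\big)\ \ge\ w\eps^2\|r\|^2 .
\end{split}
\end{equation}
With $\tau=\mu_++c/\eps>0$ we have $B-\mu_+=D-\tau$, and therefore
\begin{equation}\label{square}
 y^*(B-\mu_+)y+\tau\|y-v\|^2
 =\|D^{1/2}y-\tau D^{-1/2}v\|^2+\tau\,v^*(B-\mu_+)D^{-1}v ,
\end{equation}
because both sides equal $y^*Dy-2\tau\,\mathrm{Re}(y^*v)+\tau\|v\|^2$.
Inserting \eqref{spectral} and $\|y-v\|\le\eps\|r\|$ yields
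\[
 y^*(B-\mu_+)y\ \ge\ \tau(w-1)\eps^2\|r\|^2 .
\]
The right-hand side is positive, since $x\neq0$ and $\mu$ is not an eigenvalue.
\end{proof}

\subsection{Single-step estimate of the PSD-id and the BPSD-id}

\begin{proof}[Proof of Theorem~\ref{main}\,(i)]
By Lemma~\ref{restr}, $\mu=\varphi(\theta_t)\in(b,a)$ and
$\mu'=\varphi(\theta_t')$ are the $t$th largest Ritz values of $B$ in $\cX$ and
$\cX'$. From $\cX\subseteq\cX'$ we get $\mu'\ge\mu$, that is,
$\theta_t'\le\theta_t$. By \eqref{dict}, it remains to prove
\begin{equation}\label{goal}
 \frac{a-\mu'}{\mu'-b}\le q^2\,\frac{a-\mu}{\mu-b}.
\end{equation}

Assume first that $\eps>0$ and $b>0$. Let $\cX_t\subseteq\cX$ be spanned by Ritz
vectors for the $t$ largest Ritz values, so that $x^*(B-\mu)x\ge0$ on $\cX_t$.
To $x\in\cX_t$ we assign the vector
\begin{equation}\label{map}
 y=(\Pi B-c)x+T(I-\Pi)Bx\ \in\ \cX'.
\end{equation}
Since $(I-\Pi)x=0$,
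\[
 y-(B-c)x=(T-I)(I-\Pi)(B-\mu)x ,
\]
and $\|I-T\|\le\eps$ shows that \eqref{hyp} holds. Lemma~\ref{key} gives
$y^*(B-\mu_+)y>0$ for every nonzero $x\in\cX_t$. Hence the linear map
$x\mapsto y$ is injective, and its image is a $t$-dimensional subspace of $\cX'$
on which the Rayleigh quotient of $B$ exceeds $\mu_+$. The Courant--Fischer
principles give $\mu'>\mu_+$. As $(a-\xi)/(\xi-b)$ decreases for $\xi>b$,
\eqref{goal} follows from \eqref{target}.

If $\eps=0$ or $b=0$, apply this argument to $B+\eta$ with $a+\eta$, $b+\eta$
and $\eps+\eta$ for small $\eta>0$. The subspace $\cX'$ and the two fractions in
\eqref{goal} do not change, and the factor tends to $q^2$ as $\eta\to0$.
\end{proof}

\begin{remark}\label{rm:nonherm}
The matrix $T$ entered only through $\|I-T\|\le\eps$. Thus \eqref{bound} also
holds for non-Hermitian $K$, provided that
$\|I-\omega\Lambda_\nu^{1/2}\widetilde K\Lambda_\nu^{1/2}\|\le\eps<1$ for some
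$\omega>0$. The same condition is used in \cite{AKNOZ2017} for the iteration
with fixed step size.
\end{remark}

\begin{remark}\label{rm:pinvit}
Lemma~\ref{key} remains true for any $c\in[0,(1-\eps)b/2]$ if we put
$d=(1-\eps)b-c$ and $q=(\eps a+d)/(a-c)$. In its proof one only replaces
$\eps\xi+c$ by $\eps\xi+d$ and $c/\eps$ by $d/\eps$. The choice $c=0$ gives
$q=\eps+(1-\eps)b/a$, the factor for preconditioned inverse iteration studied in
\cite{KNN2003,KNN2009,AKNOZ2017}. The factor of steepest descent belongs to the
other end of this range of shifts.
\end{remark}

\subsection{Sharpness}

The example below is the classical worst case of steepest descent for linear
systems, placed in the invariant subspace identified in \cite{NEY2012}.

\begin{proof}[Proof of Theorem~\ref{main}\,(ii)]
Denote the coordinate vectors of $\CC^{n-i+1}$ by $e_i,\ldots,e_n$, so that
$Be_l=\varphi(\la_l)e_l$. The index condition implies $j+1<n$. Let $T$ be
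diagonal with the entry $1-\eps$ at $j+1$, the entry $1+\eps$ at $n$, and ones
elsewhere. Then $K=UU^*+WTW^*$ is positive definite with
$\widetilde K\Lambda_\nu=T$. So $K$ has quality parameter $\eps$ and
$\omega=1$, and $T$ is the matrix of Section~\ref{sec:restr}.

Put $N=aI-B$. Then $Ne_j=0$, and $TN$ has the eigenvalues $m_1=(1-\eps)(a-b)$
on $e_{j+1}$ and $m_2=(1+\eps)a$ on $e_n$. By \eqref{cq},
$q=(m_2-m_1)/(m_2+m_1)$. The vectors
\[
 g=\sqrt{m_2/(a-b)}\;e_{j+1}+\sqrt{m_1/a}\;e_n,\qquad p=TNg
\]
satisfy
\[
 g^*Ng=m_1+m_2,\qquad g^*Np=2m_1m_2,\qquad p^*Np=m_1m_2(m_1+m_2).
\]
Let $x_s=e_j+sg$ for small $s>0$, and let $\mu_s\in(b,a)$ be its Rayleigh
quotient with respect to $B$. As $s\to0$,
\[
 (a-\mu_s)/s^2\to g^*Ng,\qquad p_s:=-s^{-1}T(B-\mu_s)x_s\to p .
\]
In the basis $x_s,p_s$, the Euclidean Gram matrix tends to $\diag(1,\|p\|^2)$,
and the form $N$ has the matrix
\[
 \begin{pmatrix} s^2g^*Ng & s\,g^*Np_s\\ s\,p_s^*Ng & p_s^*Np_s\end{pmatrix}.
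\]
Hence the larger Ritz value of $N$ in $\spanl\{x_s,p_s\}$ tends to
$p^*Np/\|p\|^2>0$. The product of the two Ritz values is the quotient of the
determinants of these matrices. So the smaller one, which we write as
$a-\mu_s'$, satisfies
\begin{equation}\label{limit}
 \frac{a-\mu'_s}{a-\mu_s}\ \to\ 1-\frac{(g^*Np)^2}{(g^*Ng)(p^*Np)}
 =1-\frac{4m_1m_2}{(m_1+m_2)^2}=q^2 .
\end{equation}

Finally, let $\cX$ be spanned by $x_s$, by the $t-1$ vectors
$e_i,\ldots,e_{i+t-2}$, and by the $k-t$ vectors $e_{j+2},\ldots,e_{j+1+k-t}$.
By the index condition, none of these coordinate vectors is $e_j$, $e_{j+1}$ or
$e_n$. They are eigenvectors of $B$, with eigenvalues at least $a$ in the first
group and at most $b$ in the second. Thus $\cX'=\cX+\spanl\{p_s\}$, and the
$t$th largest Ritz values in $\cX$ and $\cX'$ are $\mu_s$ and
$\mu'_s\in[\mu_s,a]$. Let $Z$ be an $S$-orthonormal Ritz basis of $W\cX$; its
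$t$th column is a multiple of $Wx_s$. Since $\mu_s-b$ and $\mu'_s-b$ both tend
to $a-b$, the claim follows from \eqref{limit}, \eqref{dict} and
Lemma~\ref{restr}.
\end{proof}

\begin{remark}\label{rm:range}
The Courant--Fischer principles give
$\la_{i-1+t}\le\theta_t\le\la_{n-k+t}$. So $\theta_t\in(\la_j,\la_{j+1})$
requires $i-1+t\le j\le n-k+t-1$, and only $j=n-k+t-1$ is missing from
Theorem~\ref{main}\,(ii). Consider this index. Since $\theta_t$ is not an
eigenvalue, $(I-\Pi)B\cX$ contains some $r\ne0$. From $r\perp\cX$ and $r^*Tr>0$
we get $Tr\notin\cX$, so $\dim\cX'\ge k+1$ and
$\theta'_t\le\la_{n-(k+1)+t}=\la_j$. The left-hand side of \eqref{bound} is then
nonpositive, and no positive factor can be attained. For $k=1$ this is the case
$j=n-1$, which is also excluded from the sharpness statement in \cite{NEY2012}.
\end{remark}

\section{Conclusion}

For exact deflation and effectively positive definite preconditioners, the sharp
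single-step estimate of the BPSD-id follows from the scalar inequality
\eqref{scalar} and the identity \eqref{square}. No worst case has to be located
and no reduction to low dimensions is needed. Since the comparison vector
\eqref{map} depends linearly on $x$, the block estimate takes no more work than
the vector estimate. Whether a similar identity gives cluster robust estimates,
or sharper estimates for three-term iterations such as the LOBPCG, is left for
further study.

\begin{thebibliography}{99}

\bibitem{AKNOZ2017}
M.E.~Argentati, A.V.~Knyazev, K.~Neymeyr, E.E.~Ovtchinnikov, and M.~Zhou,
\textit{Convergence theory for preconditioned eigenvalue solvers in a nutshell},
Found. Comput. Math. 17 (2017), 713--727.

\bibitem{CBPS2018}
Y.~Cai, Z.~Bai, J.E.~Pask, and N.~Sukumar,
\textit{Convergence analysis of a locally accelerated preconditioned steepest
descent method for Hermitian-definite generalized eigenvalue problems},
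J. Comp. Math. 36 (2018), 739--760.

\bibitem{KNY1986}
A.V.~Knyazev,
\textit{Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms
and Error Estimates}, USSR Academy of Sciences, Moscow, 1986 (in Russian).
English translation: arXiv:2612.00465, 2026.

\bibitem{KNN2003}
A.V.~Knyazev and K.~Neymeyr,
\textit{A geometric theory for preconditioned inverse iteration III: A short and
sharp convergence estimate for generalized eigenvalue problems},
Linear Algebra Appl. 358 (2003), 95--114.

\bibitem{KNN2009}
A.V.~Knyazev and K.~Neymeyr,
\textit{Gradient flow approach to geometric convergence analysis of
preconditioned eigensolvers},
SIAM J. Matrix Anal. Appl. 31 (2009), 621--628.

\bibitem{NEY2012}
K.~Neymeyr,
\textit{A geometric convergence theory for the preconditioned steepest descent
iteration},
SIAM J. Numer. Anal. 50 (2012), 3188--3207.

\bibitem{NEZ2014}
K.~Neymeyr and M.~Zhou,
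\textit{The block preconditioned steepest descent iteration for elliptic
operator eigenvalue problems},
Electron. Trans. Numer. Anal. 41 (2014), 93--108.

\bibitem{OVT2006}
E.E.~Ovtchinnikov,
\textit{Sharp convergence estimates for the preconditioned steepest descent
method for Hermitian eigenvalue problems},
SIAM J. Numer. Anal. 43 (2006), 2668--2689.

\bibitem{POT2007}
I.~P\'olik and T.~Terlaky,
\textit{A survey of the S-lemma},
SIAM Rev. 49 (2007), 371--418.

\bibitem{SAM1958}
B.A.~Samokish,
\textit{The steepest descent method for an eigenvalue problem with semi-bounded
operators},
Izv. Vyssh. Uchebn. Zaved. Mat. 5 (1958), 105--114 (in Russian).

\bibitem{ZBCN2022}
M.~Zhou, Z.~Bai, Y.~Cai, and K.~Neymeyr,
\textit{Convergence analysis of a block preconditioned steepest descent
eigensolver with implicit deflation},
arXiv:2209.03407, 2022.

\bibitem{ZHN2023}
M.~Zhou and K.~Neymeyr,
\textit{Convergence rates of individual Ritz values in block preconditioned
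gradient-type eigensolvers},
Electron. Trans. Numer. Anal. 58 (2023), 597--620.

\end{thebibliography}

\end{document}
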